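\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[sf,bf,compact]{titlesec}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
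\newcommand{\cT}{\mathcal T}
\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\sS}{\mathscr S}
\newcommand{\sW}{\mathscr W}
\newcommand{\step}{\mathcal S_{\tau,N}}
\newcommand{\ball}{\mathsf U_a}
\newcommand{\FNO}{\mathsf{FNO}}
\newcommand{\dist}{\mathsf d}

\title{From Phase Shifts to a Short Proof of Sample Complexity Bounds
for Fourier Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the approximation and learning
theorems of Chandramoorthy, Sanz-Alonso, and Waniorek for Fourier neural
operators (FNOs) and dissipative evolution equations. The proof rests on an
identity: after phase-shift dealiasing, a spectral scheme with polynomial
nonlinearity is exactly an FNO on the scheme's own grid, with the square in place
of the ReLU. One telescoping inequality serves both to exchange the activation
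and to bound the metric entropy. An elementary exponential moment then controls
the empirical risk minimizer. The argument needs no energy estimate, weighted
norm, or ratio-type concentration inequality. For the same estimator, with $M$
samples from an $H^a$ ball in dimension $d$, it improves the risk bound from
$M^{-1/(6+2d/a)}$ to $M^{-1/(3+d/a)}$. With a convexity inequality and local
Taylor approximation, the same tools give the extension to smooth
nonlinearities, again with twice the original exponent.
\end{abstract}

\section{Introduction}
Fourier neural operators (FNOs) are often trained to predict the state of a
physical system at a time $T$ from its initial state. General Lipschitz
operators cannot be learned from polynomially many examples \cite{KLM24}, so a
guarantee for this task has to use the structure of the underlying equation.

Chandramoorthy, Sanz-Alonso, and Waniorek \cite{CSW} obtained such a guarantee
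for equations
\begin{equation}\label{eq:pde}
 \frac{du}{dt}+\cA u+\cD_s\,g(u)=f
\end{equation}
on the torus $\T^d$, with dissipation $\cA$, a differential operator $\cD_s$,
and a pointwise nonlinearity $g$. Their main theorem concerns polynomial $g$. It
states that empirical risk minimization over an explicit class of FNOs learns,
at one algebraic rate, all solution operators that have a stable and accurate
semi-implicit spectral discretization.

Their proof builds ReLU networks for multivariate polynomials and evaluates them
on an enlarged grid. The error of one time step is split into its mean and a
remainder measured in an $\cA^{-1/2}$-weighted norm, and both are propagated by
a discrete energy estimate. The statistical part combines a ratio-type Bernstein
inequality with an entropy bound imported from \cite{KLM24}.

Our argument has three steps. First, we write the spectral scheme, with no
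error, as a list of affine Fourier maps and pointwise squarings on its own grid.
Second, we replace each square by a globally Lipschitz sawtooth approximation
and bound the resulting error by multiplying Lipschitz constants. This crude
bound is affordable, because the energy estimate in \cite{CSW} also ends with a
factor exponential in the number of time steps. Third, we use that the minimizer
has small training error. It then suffices to compare population and empirical
norms up to a factor of two, which is both easier and sharper than bounding the
difference of the two risks.

\subsection{Related Works}
The setting, the theorems that we reprove, and the plan of emulating a scheme
and then counting networks all come from \cite{CSW}. We know of no other proof
of those theorems. The tools we use are classical, and we record their origins
here. See \cite{BFN} for a recent survey of operator learning theory.

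\paragraph{Fourier Neural Operators}
The architecture is due to Li et al.\ \cite{Li}. Emulation of spectral solvers
by FNOs goes back to Kovachki, Lanthaler, and Mishra \cite{KLM21}; for a recent
emulation of Picard iteration, see \cite{ZRS}. The sawtooth approximation of the
square and the Taylor construction in Lemma~\ref{lem:taylor} are Yarotsky's
\cite{Yar}. Versions with bounded width and weights for polynomials appear in
\cite{EPGB}. Computing polynomials with square activations \cite{LSS} and using
channels as registers \cite{KL,DHP} are also standard devices.

\paragraph{Statistical Guarantees}
Kovachki, Lanthaler, and Mhaskar \cite{KLM24} showed that efficient FNO
approximation implies efficient learning. Lemma~\ref{lem:net} is a version of
their entropy bound, which we prove in full by the same idea of discretizing the
weights. Proposition~\ref{prop:risk} is a regression form of Occam's razor
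\cite{BEHW}; factor-two comparisons of empirical and population norms can be
found in \cite[Chapter 11]{GKKW}.

\paragraph{Spectral Methods}
Aliasing is classically removed either by padding the grid, as in \cite{CSW}, or
by averaging over shifted grids. The second method is due to Patterson and
Orszag \cite{PO}; see also \cite[Section 3.4]{CHQZ}. It suits FNOs because a
shift is a Fourier multiplier.

\subsection{Main Contributions and Outline}
Section~\ref{sec:fno} fixes notation. The results are as follows.
\begin{itemize}
\item \textbf{Approximation through an exact representation.}
Theorem~\ref{thm:approx} recovers \cite[Theorem 3.4]{CSW}, with weights that
stay bounded as the error tends to zero.
\item \textbf{A faster rate for the same estimator.}
Theorem~\ref{thm:learn} recovers \cite[Theorem 3.6]{CSW} with twice the
exponent. Appendices~\ref{app:prog} and~\ref{app:poly} contain the entire proof
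of these two theorems.
\item \textbf{Extension to smooth nonlinearities.}
Theorems~\ref{thm:approx2} and~\ref{thm:learn2} do the same for
\cite[Theorems 4.3 and 4.4]{CSW}. The additional argument is in
Appendix~\ref{app:smooth}.
\end{itemize}
The proofs quote no approximation or entropy theorem for neural networks, and no
probabilistic inequality beyond Markov's and the union bound.

\section{Fourier Neural Operators}\label{sec:fno}
Throughout, $C\ge1$ is a constant that may change from line to line. It depends
only on the dimensions, on $T$, and on the constants defining the classes below.
In particular, it is independent of the target operator, the discretization, the
accuracy $\eps$, and the sample.

\subsection{Background: Function Spaces and Operators}
Let $\T^d=[0,2\pi]^d$, $e_k(x)=e^{\mathrm i\langle k,x\rangle}$, and
$\mathsf K_N=\{k\in\Z^d:\|k\|_\infty\le N\}$. We write $L^2_N$ for the real
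trigonometric polynomials $v=\sum_{k\in\mathsf K_N}\hat v(k)e_k$, with a number
of components, or \emph{channels}, given by the context. Let $\Pi_N$ be the
orthogonal projection onto $L^2_N$. Let $\cI_N$ be interpolation by $L^2_N$ on
the grid $\frac{2\pi}{2N+1}\{0,\dots,2N\}^d$.

For $v\in L^2_N$ with $n$ channels, let $|v|_N$ be the largest absolute value of
a channel at a grid point. Discrete Fourier inversion and Parseval's identity
give
\begin{equation}\label{eq:norms}
 \|\hat v(k)\|_\infty\le|v|_N,\qquad
 (2N+1)^{-d/2}|v|_N\le\|v\|_{L^2}\le(2\pi)^{d/2}\sqrt n\,|v|_N .
\end{equation}
Interpolation obeys the aliasing rule
\begin{equation}\label{eq:alias}
 \cI_Ne_{k+(2N+1)m}=e_k,\qquad k\in\mathsf K_N,\ m\in\Z^d .
\end{equation}
Inputs belong to the ball
$\ball=\{u:\T^d\to\R^{d_*}:\|u\|_{H^a}\le U\}$ with $a>d/2$. By Sobolev
embedding, $|\cI_Nu|_N\le C$ on $\ball$. The distance between two operators is
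\[
 \dist(\Psi,\Psi')=\sup_{u\in\ball}\|\Psi(u)-\Psi'(u)\|_{L^2}.
\]

\subsection{Fourier Neural Operators}
An \emph{affine Fourier map} on $L^2_N$ has the form
\[
 Av=\sum_{k\in\mathsf K_N}\bigl(\hat P(k)\hat v(k)+\hat b(k)\bigr)e_k ,
\]
where the matrices $\hat P(k)$ and vectors $\hat b(k)$ are conjugated when $k$
changes sign. Their entries are the \emph{weights} of $A$. If $A$ has at most
$W$ input channels and weights of modulus at most $S$, then \eqref{eq:norms}
gives
\begin{equation}\label{eq:affine}
 |Av|_N\le(2N+1)^dWS\,(1+|v|_N),\qquad
 |Av-Av'|_N\le(2N+1)^dWS\,|v-v'|_N .
\end{equation}
Let $\sigma(t)=\max\{t,0\}$. An FNO with depth $L$ and cutoff $N$ is a map
\[
 \Psi=\mathbf Q\circ\cL_L\circ\dots\circ\cL_1\circ\mathbf R\circ\cI_N,
 \qquad \cL_\ell(v)=\cI_N\sigma(\mathbf W_\ell v+A_\ell v),
\]
where the $A_\ell$ are affine Fourier maps and
$\mathbf R,\mathbf W_\ell,\mathbf Q$ are real matrices acting pointwise. Input
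and output have $d_*$ channels, hidden states have $d_{\rm lat}$ channels, and
the width is $\max\{d_*,d_{\rm lat}\}$. The weights are those of the $A_\ell$
together with the entries of the matrices. The class $\FNO(\sD,\sW,\sS,\sC)$
consists of the FNOs whose depth, width, weight moduli, and cutoff are at most
$\sD$, $\sW$, $\sS$, and $\sC$.

\section{Dissipative Models with Polynomial Nonlinearity}\label{sec:poly}
We recall the operator class of \cite{CSW} and then state the two main bounds.

\subsection{Spectral Methods and Class of Operators}\label{ssec:class}
One step of a semi-implicit spectral scheme for \eqref{eq:pde} is the map on
$L^2_N$ given by
\begin{equation}\label{eq:scheme}
 \step(v)=\cB\bigl((\tau^{-1}I+\gamma\cA^\eta)v-\cD_s\,g(v)+f_N\bigr),\qquad
 \cB=(\tau^{-1}I+\gamma\cA^\eta+\cA)^{-1}\cP_N .
\end{equation}
Here $\gamma\ge0$, $\eta\in[0,1)$, and the remaining ingredients are as follows.
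\begin{enumerate}
\item $\cP_N$ and $\cA$ are Fourier multipliers that preserve real functions and
have commuting Hermitian $d_*\times d_*$ symbols. The symbol of $\cP_N$ is an
orthogonal projection and vanishes outside $\mathsf K_N$. The eigenvalues of the
symbol of $\cA$ at $k$ lie in $[c\|k\|_2^\beta,\|k\|_2^\beta]$, with $c,\beta>0$.
\item $\cD_s$ is a $d_*\times\tilde d$ matrix of operators
$\sum_{j=1}^dc_j\partial_{x_j}^{s_j}$ with $|c_j|\le C_{\cD}$ and
$0\le s_j\le s\le\beta/2$.
\item $g(z)=\sum_\omega c_\omega z_\omega$ is a polynomial of degree at most
$p$, where $p\ge1$. The sum is over words $\omega=(i_1,\dots,i_n)$ in
$\{1,\dots,d_*\}$ with $0\le n\le p$, and $z_\omega=z_{i_1}\cdots z_{i_n}$. The
entries of $c_\omega\in\R^{\tilde d}$ are bounded by $C_{\mathcal G}$.
\item $f_N$ lies in the range of $\cP_N$ and is bounded pointwise by $F$.
\end{enumerate}
Fix these constants, together with $T,U,V,r_1,r_2>0$ and an integer $j_0\ge1$.
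The class $\mathsf S^{\rm poly}$ consists of the operators $\cS$ that meet the
following condition.

\begin{condition}\label{cond}
For all integers $N,J\ge j_0$ there is a scheme \eqref{eq:scheme} with
$\tau=T/J$ such that every $u\in\ball$ satisfies:
\begin{itemize}
\item \textup{(Boundedness)} $\|\cS(u)\|_{L^2}\le V$.
\item \textup{(Stability)} $\|\step^j(\cI_Nu)\|_{L^2}\le V$ for $j_0\le j\le J$.
\item \textup{(Accuracy)}
$\|\step^J(\cI_Nu)-\cS(u)\|_{L^2}\le r_1e^{r_2T}(N^{-a}+\tau)$.
\end{itemize}
\end{condition}

\begin{remark}\label{rem:cond}
This is \cite[Condition 3.3]{CSW} in the form in which that paper uses it.
Stability is displayed there for initial data in $\ball\cap L^2_N$. The proof in
\cite[Appendix C.1]{CSW} applies it, at every step, to the data $\cI_Nu$ with
$u\in\ball$, and this is also the form checked in each of its examples. The
integer $j_0$ names the threshold behind the words ``sufficiently large''; like
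$r_1$ and $r_2$, it is common to the class. All our proofs remain valid when
$\ball$ is replaced by a subset.
\end{remark}

\subsection{Approximation Bound}
For a large constant $r$, the hypothesis class $\Sigma^{\rm poly}(\eps)$ of
\cite{CSW} consists of those $\Psi\in\FNO(\sD,\sW,\sS,\sC)$ with
$\dist(\Psi,0)\le2V$, where
\begin{equation}\label{eq:sigma}
 \sD=r\eps^{-2}\log\eps^{-1},\quad
 \sW=r\tilde d\binom{p+d_*-1}{d_*-1},\quad
 \sS=r\eps^{-\max\{1,\frac{\beta\eta}a,\frac sa\}},\quad
 \sC=r\eps^{-\frac1a}.
\end{equation}

\begin{theorem}[Approximation Bound]\label{thm:approx}
For every $\cS\in\mathsf S^{\rm poly}$ and $0<\eps<1/2$ there is
\[
 \Psi\in\FNO\bigl(C\eps^{-2}\log\eps^{-1},\ 30d_*,\ C,\ C\eps^{-1/a}\bigr)
\]
with $\dist(\Psi,\cS)\le\min\{\eps,V\}$. In particular,
$\Psi\in\Sigma^{\rm poly}(\eps)$ whenever $r\ge\max\{C,30\}$.
\end{theorem}

We fix such an $r$ from now on. The proof is in Appendix~\ref{ssec:approxproof}.
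The depth is easy to predict. The scheme consists of $O(\eps^{-1})$ elementary
operations, each of which magnifies errors by at most a power of $\eps^{-1}$.
Each square is therefore needed to $O(\eps^{-1}\log\eps^{-1})$ bits, and each
bit costs a bounded number of ReLU layers. Since the network and the scheme
share a grid, they start from exactly the same datum $\cI_Nu$.

\subsection{Learning Bound}\label{ssec:learn}
Let $u^{(1)},\dots,u^{(M)}$ be independent samples from a probability measure
$\mu$ on $\ball$. The empirical and population risks are
\[
 \hat\cL(\Psi,\cS)=\frac1M\sum_{m=1}^M\|\Psi(u^{(m)})-\cS(u^{(m)})\|_{L^2}^2,
 \qquad
 \cL(\Psi,\cS)=\E_{u\sim\mu}\|\Psi(u)-\cS(u)\|_{L^2}^2 .
\]
Let $\hat\Psi_{\cS}$ be any minimizer of $\hat\cL(\cdot,\cS)$ over
$\Sigma^{\rm poly}(\eps)$. Minimizers exist because there are finitely many
architectures, each with a compact set of admissible weights. The targets are
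measurable because they are uniform limits of FNOs.

\begin{theorem}[Learning Bound]\label{thm:learn}
Let $M\ge2$ and $0<\eps<1/2$. With probability at least $1-1/M$,
\begin{equation}\label{eq:learn}
 \sup_{\cS\in\mathsf S^{\rm poly}}\cL(\hat\Psi_{\cS},\cS)
 \le C\Bigl(\eps^2+\frac{\eps^{-4-d/a}(\log\eps^{-1})^3+\log M}{M}\Bigr).
\end{equation}
For $\eps\asymp M^{-1/(6+2d/a)}$, the right-hand side is $O(M^{-1/(3+d/a)})$.
\end{theorem}

This choice of $\eps$ gives the estimator of \cite[Theorem 3.6]{CSW}, for which
the bound proved there is $O(M^{-1/(6+2d/a)})$. Balancing the terms in
\eqref{eq:learn} instead gives the order $((\log M)^3/M)^{2/(6+d/a)}$. The proof
is in Appendix~\ref{ssec:learnproof}.

\subsection{Examples: Solution Maps of Dissipative PDEs}
Condition~\ref{cond} is checked in \cite[Section 3.4]{CSW} for three equations
on $\T^2$. Those verifications play no part in our proofs, and we do not repeat
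them. Taking them as given, the rates change as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
PDE & $a$ & Rate in \cite{CSW} & Theorem~\ref{thm:learn}\\\hline
Navier--Stokes & $2$ & $M^{-1/8}$ & $M^{-1/4}$\\
Allen--Cahn & $4$ & $M^{-1/7}$ & $M^{-2/7}$\\
Cahn--Hilliard & $4$ & $M^{-1/7}$ & $M^{-2/7}$\\\hline
\end{tabular}
\end{center}

\section{Dissipative Models with Smooth Nonlinearity}\label{sec:smooth}
We turn to the extension in \cite[Section 4]{CSW}.

\subsection{Spectral Methods and Class of Operators}
The class $\mathsf S^{\rm smooth}$ is defined as in Section~\ref{ssec:class},
with two changes. First, $g:\R^{d_*}\to\R^{\tilde d}$ is any function whose
components and their weak derivatives up to order $\alpha$ are bounded by
$C_{\mathcal G}$, for an integer $\alpha>d/2$ with $\alpha\ge s+1$. Second,
$\cP_N$ annihilates constants.

\subsection{Approximation Bound}
Put $\kappa=\max\{d+s-\beta/2,0\}$. The class $\Sigma^{\rm smooth}(\eps)$ is
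defined like $\Sigma^{\rm poly}(\eps)$, with sizes
\begin{equation}\label{eq:sigma2}
\begin{aligned}
 \sD&=r\eps^{-1}\log\eps^{-1},&
 \sW&=r\eps^{-d_*(\frac d{2a}+\frac\kappa{\alpha a}+\frac1\alpha)}
       (\log\eps^{-1})^{\frac{d_*}\alpha},\\
 \sC&=r\eps^{-\frac1\alpha-\frac{2+d}{2a}},&
 \sS&=r\eps^{-\frac\kappa{\alpha a}-\frac{1+s}\alpha-\frac{(d+2)s}{2a}}
       (\log\eps^{-1})^{\frac1\alpha}.
\end{aligned}
\end{equation}

\begin{theorem}[Approximation Bound]\label{thm:approx2}
For every $\cS\in\mathsf S^{\rm smooth}$ and $0<\eps<1/2$ there is
\[
 \Psi\in\FNO\Bigl(C\eps^{-1}\log\eps^{-1},\
 C\eps^{-d_*(\frac d{2a}+\frac1\alpha)},\ C,\
 C\eps^{-\frac1\alpha-\frac{2+d}{2a}}\Bigr)
\]
with $\dist(\Psi,\cS)\le\min\{\eps,V\}$. In particular,
$\Psi\in\Sigma^{\rm smooth}(\eps)$ if the constant $r$ is large enough.
\end{theorem}

Smooth functions cannot be approximated as cheaply as squares, so here we do use
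dissipation to control the growth of errors. It enters through convexity, one
Fourier mode at a time; see Appendix~\ref{ssec:approxproof2}. The stability part
of Condition~\ref{cond} is not needed in this case.

\subsection{Learning Bound}
Fix such an $r$, and let $\hat\Psi_{\cS}$ now minimize the empirical risk over
$\Sigma^{\rm smooth}(\eps)$.

\begin{theorem}[Learning Bound]\label{thm:learn2}
Let
\[
 \rho=\frac d\alpha+\frac{2d+d^2}a+\frac{d_*d}a+\frac{2d_*\kappa}{\alpha a}
      +\frac{2d_*}\alpha ,
\]
let $M$ be large, and take $\eps\asymp M^{-1/(5+\rho)}$. With probability at
least $1-1/M$,
\[
 \sup_{\cS\in\mathsf S^{\rm smooth}}\cL(\hat\Psi_{\cS},\cS)\le CM^{-2/(5+\rho)} .
\]
\end{theorem}

The bound in \cite[Theorem 4.4]{CSW}, for the same estimator, is of order
$M^{-1/(5+\rho)}$. The proof is in Appendix~\ref{ssec:learnproof2}.

\section{Conclusions}
For polynomial nonlinearities, the sample complexity bound of \cite{CSW} follows
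from two properties of an accurate scheme: one step is a bounded number of
affine Fourier maps and squarings, and the iterates are polynomially bounded.
Our argument applies to any scheme with these properties. We do not claim that
the rates are optimal. The constructed networks repeat one block many times, so
hypothesis classes with shared weights are a natural next object of study.

\appendix

\section{Background on Programs and FNOs}\label{app:prog}
We describe networks as lists of instructions, so that composing them amounts to
concatenating lists.

\begin{definition}[Program]
Let $\varrho$ be either $\sigma$ or $t\mapsto t^2$. A \emph{ReLU program},
respectively a \emph{square program}, with cutoff $N\ge0$ is a nonempty finite
list of instructions applied in turn to a state $v\in L^2_N$. An instruction
does one of two things:
\begin{enumerate}
\item it applies an affine Fourier map, which may change the number of channels;
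\item it replaces $v_i$ by $\cI_N\varrho(v_i)$ for each $i$ in a given set of
channels.
\end{enumerate}
The \emph{length} is the number of instructions, the \emph{width} is the largest
number of channels in a state, and the \emph{weights} are those of the affine
maps.
\end{definition}

A program is \emph{local} if all its affine maps have the form
$v\mapsto\mathbf Wv+\mathbf b$ with a constant matrix and vector. It then
applies one map $\Phi$ between Euclidean spaces at each grid point. Run with any
cutoff $N$, it computes $v\mapsto\cI_N\Phi(v)$. For $N=0$ it computes $\Phi$
itself.

\begin{lemma}[ReLU Programs Are FNOs]\label{lem:fno}
Consider a ReLU program with cutoff $N$, length $L$, width $W$, weights bounded
by $S\ge1$, and $d_*$ input and output channels. Its composition with $\cI_N$
belongs to $\FNO(L,2W,S,N)$.
\end{lemma}
\begin{proof}
Pad all states with zeros to $W$ channels, and store a state as a pair
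$(v^+,v^-)$ with $v=v^+-v^-$. Every $w\in L^2_N$ equals
$\cI_N\sigma(w)-\cI_N\sigma(-w)$. Hence an affine instruction $A$ is carried out
by the layer $(v^+,v^-)\mapsto\cI_N\sigma(Av,-Av)$. For a ReLU instruction, use
the layer $\cI_N\sigma(v,-v)$ with the selected channels of $-v$ replaced by
zero. Lift the input $v$ to $(v,0)$, and read the output from $v^+-v^-$.
\end{proof}

\begin{lemma}[Telescoping]\label{lem:tel}
Let $v_\ell=\phi_\ell(v_{\ell-1})$ and
$\tilde v_\ell=\tilde\phi_\ell(\tilde v_{\ell-1})$ in $L^2_N$ for
$1\le\ell\le L$, with $\tilde v_0=v_0$. Suppose that each $\tilde\phi_\ell$ is
$\Lambda$-Lipschitz for $|\cdot|_N$, with $\Lambda\ge2$, and that
$|\tilde\phi_\ell(v_{\ell-1})-v_\ell|_N\le\delta$. Then
$|\tilde v_L-v_L|_N\le\Lambda^L\delta$.
\end{lemma}
\begin{proof}
The errors $E_\ell=|\tilde v_\ell-v_\ell|_N$ satisfy $E_0=0$ and
$E_\ell+\delta\le\Lambda E_{\ell-1}+2\delta\le\Lambda(E_{\ell-1}+\delta)$.
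\end{proof}

\begin{lemma}[Change of Activation]\label{lem:swap}
Consider a square program with cutoff $N$, length $L$, width $W$, and weights
bounded by $S\ge2$. Let $R\ge(2N+1)^dWS$ be a power of two. There is a ReLU
program with cutoff $N$, length at most $CL^2\log R$, width at most $3W$, and
weights bounded by $S$, with the following property. If all states of the square
program on a given input satisfy $|v|_N\le R$, then the two outputs differ by at
most $1/R$ in $|\cdot|_N$. The new program is local if the original one is.
\end{lemma}
\begin{proof}
For $t\in\R$ put $t_0=t$ and $t_{i+1}=2|t_i|-1$. Then
$t_i^2=|t_i|-\frac14+\frac14t_{i+1}^2$, so
\[
 t^2=q(t)+4^{-n}t_n^2,\qquad
 q(t):=\sum_{i=0}^{n-1}4^{-i}\bigl(|t_i|-\tfrac14\bigr).
\]
The map $t\mapsto t_i$ is $2^i$-Lipschitz and preserves $[-1,1]$. Therefore
$\tilde q(t)=R^2q(t/R)$ is $2R$-Lipschitz on all of $\R$, and it differs from
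$t^2$ by at most $4^{-n}R^2$ on $[-R,R]$.

To compute $\tilde q$, first divide by $R$. Keep $t_i$, $-t_i$, and the partial
sum in three channels, and update them using $|t_i|=\sigma(t_i)+\sigma(-t_i)$.
Finally, double the sum $2\log_2R$ times. This local ReLU program has width $3$,
weights bounded by $2$, and length at most $C(n+\log R)$.

Take $n=(L+2)\log_2R$ and substitute $\tilde q$ for every square. The affine
instructions are unchanged, and are $R$-Lipschitz by \eqref{eq:affine}. By
Lemma~\ref{lem:tel}, the output changes by at most
$(2R)^L4^{-n}R^2\le R^{2L}R^{-2L-4}R^2\le1/R$.
\end{proof}

\section{Supplementary Materials Section~\ref{sec:poly}}\label{app:poly}

\subsection{Proof of Approximation Bound}\label{ssec:approxproof}
With $\cE=\cP_N-\cB\cA$, the scheme \eqref{eq:scheme} reads
\begin{equation}\label{eq:split}
 \step(v)=\cE v+\cB\bigl(f_N-\cD_s\,g(v)\bigr).
\end{equation}
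At each frequency $k$, choose an orthonormal basis that diagonalizes the symbols
of $\cP_N$ and $\cA$. On a basis vector killed by $\cP_N$, both $\cB$ and $\cE$
vanish. On any other, let $\lambda$ be the eigenvalue of $\cA$. Then $\cB$ and
$\cE$ multiply by $\theta$ and $1-\theta\lambda$, where
\begin{equation}\label{eq:modes}
 \theta=(\tau^{-1}+\gamma\lambda^\eta+\lambda)^{-1}\le\tau\le T,\qquad
 0\le\theta\lambda\le1,\qquad \lambda\ge c\|k\|_2^\beta .
\end{equation}
The symbol of $\cD_s$ has norm at most $C(1+\|k\|_2)^s$, and $s\le\beta/2$. So
the symbols of $\cE$ and $\cB\cD_s$, and the Fourier coefficients of $\cB f_N$,
are all bounded by $C$.

\begin{lemma}[Exact Representation of One Step]\label{lem:step}
For polynomial $g$, the map $\step$ is computed by a square program with cutoff
$N$, width $3d_*+2$, and length and weights bounded by $C$.
\end{lemma}
\begin{proof}
The shift $\cT_yw=w(\cdot+y)$ is the Fourier multiplier with symbol
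$e^{\mathrm i\langle k,y\rangle}$. Let $y$ range over
$\frac{2\pi}{p(2N+1)}\{0,\dots,p-1\}^d$. We claim that
\begin{equation}\label{eq:shift}
 \Pi_Nw=p^{-d}\sum_y\cT_{-y}\,\cI_N\cT_yw,\qquad w\in L^2_{pN}.
\end{equation}
Indeed, write a frequency in $\mathsf K_{pN}$ as $k+(2N+1)m$ with
$k\in\mathsf K_N$. Then $\|m\|_\infty\le(p+1)N/(2N+1)<p$. By \eqref{eq:alias},
\[
 \cT_{-y}\,\cI_N\cT_ye_{k+(2N+1)m}=e^{\mathrm i(2N+1)\langle m,y\rangle}e_k .
\]
The average of this phase over $y$ is $1$ if $m=0$ and $0$ otherwise, which
proves \eqref{eq:shift}.

Now $g(v)\in L^2_{pN}$, $\cT_yg(v)=g(\cT_yv)$, and $\cB\cD_s=\cB\cD_s\Pi_N$.
Hence \eqref{eq:split} becomes
\begin{equation}\label{eq:exact}
 \step(v)=\cE v+\cB f_N-p^{-d}\sum_{y,\omega}\cB\cD_s\cT_{-y}
 \Bigl(c_\omega\,\cI_N\bigl[(\cT_yv)_\omega\bigr]\Bigr).
\end{equation}
To evaluate this, reserve $d_*$ channels each for $v$, for a shifted copy $w$,
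and for a running sum, and add two scalar channels $\xi,\xi'$. Start the sum at
$\cE v+\cB f_N$. For each pair $(y,\omega)$, set $w=\cT_yv$ and $\xi=1$. For each
letter $i$ of $\omega$, execute
\begin{equation}\label{eq:polar}
 (\xi,\xi')\leftarrow(\xi+w_i,\ \xi-w_i),\qquad
 (\xi,\xi')\leftarrow\cI_N\bigl(\xi^2,(\xi')^2\bigr),\qquad
 \xi\leftarrow(\xi-\xi')/4 .
\end{equation}
These three instructions multiply $\xi$ by $w_i$ at every grid point, so at the
end $\xi=\cI_N[w_\omega]$. One affine instruction then subtracts the
corresponding term of \eqref{eq:exact} from the sum. After the last pair, output
the sum. There are at most $C$ pairs, and all weights are bounded by $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\eps'=\eps\min\{1,V\}$. Choose $j_0\le N\le C\eps^{-1/a}$ and
$j_0\le J\le C\eps^{-1}$ so that the accuracy bound in Condition~\ref{cond} is
at most $\eps'/2$. Concatenating $J$ copies of the program in
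Lemma~\ref{lem:step} gives a square program for $\step^J$, of length
$L\le C\eps^{-1}$.

Run it on $\cI_Nu$ with $u\in\ball$. In the norm $|\cdot|_N$, the input is at
most $C$. By stability and \eqref{eq:norms}, the iterates with $j\ge j_0$ are at
most $(2N+1)^{d/2}V$. Every state comes at most $C$ instructions after the input
or one of these iterates. By \eqref{eq:affine}, one instruction turns a bound
$B\ge1$ into at most $\max\{B^2,CN^dB\}$. Since $\eps<1/2$, all states are
therefore bounded by $\eps^{-C}$.

We may thus apply Lemma~\ref{lem:swap} with some $R\le\eps^{-C}$ that bounds all
states and also satisfies $(2\pi)^{d/2}\sqrt{d_*}/R\le\eps'/2$. The resulting
ReLU program has length at most $CL^2\log R\le C\eps^{-2}\log\eps^{-1}$. By
\eqref{eq:norms}, its output is within $\eps'/2$ of $\step^J(\cI_Nu)$ in $L^2$,
and hence within $\eps'$ of $\cS(u)$. Lemma~\ref{lem:fno} turns it into an FNO
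$\Psi$ with cutoff $N$, weights bounded by $C$, and width at most
$6(3d_*+2)\le30d_*$.

The last assertion follows from $\dist(\Psi,0)\le V+\eps'\le2V$ and
$\binom{p+d_*-1}{d_*-1}\ge d_*$.
\end{proof}

\subsection{Proof of Learning Bound}\label{ssec:learnproof}
An \emph{$\eps$-net} of $\Sigma$ is a subset $\Sigma_0\subseteq\Sigma$ such that
each member of $\Sigma$ is within $\dist$-distance $\eps$ of a member of
$\Sigma_0$.

\begin{lemma}[Metric Entropy]\label{lem:net}
Let $\sD,\sW,\sS,\sC\ge1$ and $0<\eps<1/2$. Every nonempty
$\Sigma\subseteq\FNO(\sD,\sW,\sS,\sC)$ has an $\eps$-net with
\[
 \log|\Sigma_0|\le C\sD^2\sW^2\sC^d\log(\sW\sS\sC/\eps).
\]
\end{lemma}
\begin{proof}
Fix one of the at most $\sD\sW(\sC+1)$ architectures $(L,d_{\rm lat},N)$, and put
$\Lambda=3(2\sC+1)^d\sW\sS$. The map $\cI_N\sigma$ fixes zero and is
$1$-Lipschitz for $|\cdot|_N$. So, by \eqref{eq:affine}, each of the $L+2$
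factors $\phi\in\{\mathbf R,\cL_1,\dots,\cL_L,\mathbf Q\}$ is
$\Lambda$-Lipschitz and satisfies $1+|\phi(v)|_N\le\Lambda(1+|v|_N)$. For the
same reason, changing each weight by at most $h$ changes $\phi(v)$ by at most
$\Lambda h(1+|v|_N)$.

Consider two members of $\Sigma$ with this architecture whose weights differ by
at most $h$. On inputs from $\ball$, Lemma~\ref{lem:tel} applies with
$\delta=C\Lambda^{L+2}h$. By \eqref{eq:norms}, the two FNOs are at distance at
most $C\Lambda^{2L+4}h$. Choose $h$ to make this equal to $\eps$.

The real and imaginary parts of the weights form at most $C\sD\sW^2\sC^d$
coordinates in $[-\sS,\sS]$. Cut this interval into $\lceil4\sS/h\rceil$ equal
pieces, and keep one member of $\Sigma$ from each resulting box that contains
one. Since $\log\lceil4\sS/h\rceil\le C\sD\log(\sW\sS\sC/\eps)$, the union over
all architectures is a net of the stated size.
\end{proof}

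\begin{proposition}[Risk of a Minimizer]\label{prop:risk}
Let $\Sigma$ be a set of FNOs satisfying $\dist(\Psi,0)\le2V$, with a finite
$\eps$-net $\Sigma_0$. With probability at least $1-1/M$, the following holds for
all measurable $\cS$ at once. If $\dist(\Psi^*,\cS)\le\eps$ for some
$\Psi^*\in\Sigma$, then every minimizer $\hat\Psi$ of $\hat\cL(\cdot,\cS)$ over
$\Sigma$ satisfies
\[
 \cL(\hat\Psi,\cS)\le82\eps^2+\frac{64V^2\log(M|\Sigma_0|^2)}M .
\]
\end{proposition}
\begin{proof}
Put $H=\log(M|\Sigma_0|^2)$. For $\Psi_1,\Psi_2\in\Sigma_0$, let
$Y(u)=\|\Psi_1(u)-\Psi_2(u)\|_{L^2}^2/(16V^2)\in[0,1]$. Since $e^{-t}\le1-t/2$ on
$[0,1]$, we have $\E e^{-Y}\le e^{-\E Y/2}$. By independence,
\[
 \E\exp\Bigl(\frac M2\,\E Y-\sum_{m=1}^MY(u^{(m)})\Bigr)\le1 .
\]
By Markov's inequality, the exponent exceeds $H$ with probability at most
$e^{-H}$. A union bound shows that, with probability at least $1-1/M$,
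\begin{equation}\label{eq:event}
 \cL(\Psi_1,\Psi_2)\le2\hat\cL(\Psi_1,\Psi_2)+32V^2H/M
 \qquad\text{for all }\Psi_1,\Psi_2\in\Sigma_0 .
\end{equation}
This event does not involve $\cS$.

Given $\cS$, choose $\Psi_1,\Psi_2\in\Sigma_0$ within distance $\eps$ of
$\hat\Psi$ and $\Psi^*$, respectively. Minimality gives
$\hat\cL(\hat\Psi,\cS)\le\hat\cL(\Psi^*,\cS)\le\eps^2$. Both $\hat\cL^{1/2}$ and
$\cL^{1/2}$ obey the triangle inequality and are bounded by $\dist$, so
\[
 \hat\cL(\Psi_1,\Psi_2)^{1/2}\le4\eps,\qquad
 \cL(\hat\Psi,\cS)^{1/2}\le3\eps+\cL(\Psi_1,\Psi_2)^{1/2}.
\]
On the event \eqref{eq:event} it follows that
$\cL(\hat\Psi,\cS)\le18\eps^2+2(32\eps^2+32V^2H/M)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By Lemma~\ref{lem:net} and \eqref{eq:sigma}, the class $\Sigma^{\rm poly}(\eps)$
has an $\eps$-net with $\log|\Sigma_0|\le C\eps^{-4-d/a}(\log\eps^{-1})^3$.
Theorem~\ref{thm:approx} supplies $\Psi^*$ for every
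$\cS\in\mathsf S^{\rm poly}$, so Proposition~\ref{prop:risk} gives
\eqref{eq:learn}. If $M\asymp\eps^{-6-2d/a}$, the fraction in \eqref{eq:learn} is
$O(\eps^{2+d/a}(\log\eps^{-1})^3)=O(\eps^2)$.
\end{proof}

\section{Supplementary Materials Section~\ref{sec:smooth}}\label{app:smooth}
In this appendix, $g$ and $\cP_N$ are as in Section~\ref{sec:smooth}. Formulas
\eqref{eq:split} and \eqref{eq:modes}, and the bounds on symbols that follow
them, remain valid.

\subsection{Proof of Approximation Bound}\label{ssec:approxproof2}
We use the standard interpolation estimate
\begin{equation}\label{eq:interp}
 \|w-\cI_Nw\|_{L^2}\le CN^{-t}\|w\|_{H^t},\qquad t\in\{a,\alpha\}.
\end{equation}
It follows from \eqref{eq:alias} and the Cauchy--Schwarz inequality, because
$\sum_{m\ne0}\|k+(2N+1)m\|_2^{-2t}\le CN^{-2t}$ for $k\in\mathsf K_N$ and
$t>d/2$.

\begin{lemma}[One-Step Inequality]\label{lem:convex}
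For all $v,f\in L^2(\T^d,\R^{d_*})$ and $w\in L^2(\T^d,\R^{\tilde d})$,
\[
 \|\cE v+\cB(f-\cD_sw)\|_{L^2}^2
 \le\|v\|_{L^2}^2+C\tau\bigl(\|f\|_{L^2}^2+\|w\|_{L^2}^2\bigr).
\]
\end{lemma}
\begin{proof}
Use the bases chosen before \eqref{eq:modes}. Only basis vectors in the range of
$\cP_N$ contribute, and these have $k\ne0$. Let $\xi$ and $\zeta$ be the
coordinates of $v$ and $f-\cD_sw$ along such a vector. Since
$\theta\lambda\in[0,1]$, convexity gives
\[
 |(1-\theta\lambda)\xi+\theta\zeta|^2
 \le(1-\theta\lambda)|\xi|^2+\theta\lambda\,|\zeta/\lambda|^2
 \le|\xi|^2+\tau|\zeta|^2/\lambda .
\]
As $2s\le\beta$, we have
$|\zeta|^2/\lambda\le C(\|\hat f(k)\|_2^2+\|\hat w(k)\|_2^2)$. Now sum over basis
vectors and frequencies.
\end{proof}

\begin{lemma}[Approximation of Smooth Functions]\label{lem:taylor}
Let $Z\ge1$ and $0<h<1$. There is a local ReLU program with width at most
$C(Z/h)^{d_*}$, length at most $C\log(2Z/h)$, and weights bounded by $C$, whose
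map $\Phi$ satisfies $\|\Phi(z)\|_\infty\le C_{\mathcal G}$ for all $z$, and
$\|\Phi(z)-g(z)\|_\infty\le Ch^\alpha$ on $[-Z,Z]^{d_*}$.
\end{lemma}
\begin{proof}
Let $y$ range over the $n\le C(Z/h)^{d_*}$ points of
$h\Z^{d_*}\cap[-Z-1,Z+1]^{d_*}$. Let $g_y$ be the Taylor polynomial of $g$ at $y$
of degree $\alpha-1$, and let $\psi_{y,i}(z)=\sigma(1-|z_i-y_i|/h)$. The products
$\prod_i\psi_{y,i}$ sum to one on $[-Z,Z]^{d_*}$, and each vanishes unless
$\|z-y\|_\infty<h$. By Taylor's theorem, $\sum_yg_y\prod_i\psi_{y,i}$ is within
$Ch^\alpha$ of $g$ on this cube.

Fix $y$. The $2d_*$ quantities $z_i-y_i$ and $\psi_{y,i}(z)$ are computed exactly
by a local ReLU program with bounded width and weights and length at most
$C\log(2Z/h)$; the large constants are produced by repeated doubling. The
summand $g_y\prod_i\psi_{y,i}$ is a polynomial in these quantities, with bounded
degree and coefficients. By \eqref{eq:polar}, it is computed from them by a
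local square program of bounded length, width, and weights. On the cube, the
states of that program are at most $(2Z)^C$. Apply Lemma~\ref{lem:swap} with
$N=0$ and a large enough $R\le(2Z/h)^C$. This gives a local ReLU program with
error at most $h^\alpha/n$, bounded width and weights, and length at most
$C\log(2Z/h)$.

Insert trivial instructions so that the $n$ programs have equal length and
alternate between the two kinds of instruction. Run them side by side and add
their outputs. Finally, apply
$t\mapsto\sigma(t+C_{\mathcal G})-\sigma(t-C_{\mathcal G})-C_{\mathcal G}$ to each
channel. This clips to $[-C_{\mathcal G},C_{\mathcal G}]$ and does not increase
the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx2}]
It suffices to reach error $C\eps$, since we may then replace $\eps$ by
$\eps\min\{1,V\}/C$. Set
\[
 N=\max\{j_0,\lceil\eps^{-1/a}\rceil\},\quad
 J=\max\{j_0,\lceil\eps^{-1}\rceil\},\quad
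 h=\eps^{1/\alpha},\quad
 K=\lceil N^{1+d/2}/h\rceil .
\]
Let $\Phi$ be given by Lemma~\ref{lem:taylor}, with $Z$ to be chosen. For
$u\in\ball$ we compare $v^j=\step^j(\cI_Nu)$ with the elements of $L^2_N$ defined
by
\[
 w^0=\Pi_N\cI_Ku,\qquad
 w^{j+1}=\cE w^j+\cB\bigl(f_N-\cD_s\,\cI_K\Phi(w^j)\bigr).
\]

Since $\Phi$ is bounded, \eqref{eq:norms} and Lemma~\ref{lem:convex} give
$\|w^{j+1}\|_{L^2}^2\le\|w^j\|_{L^2}^2+C\tau$. Thus $\|w^j\|_{L^2}\le C$ for
$j\le J$, with $C$ independent of $Z$. Applying Cauchy--Schwarz to the Fourier
series yields
\[
 \|\partial^\nu w^j\|_{L^\infty}\le CN^{|\nu|+d/2},\qquad|\nu|\le\alpha .
\]
We may therefore fix $Z=CN^{d/2}$ so that every $w^j$ takes values in
$[-Z,Z]^{d_*}$. The chain rule gives
$\|g(w^j)\|_{H^\alpha}\le CN^{\alpha(1+d/2)}$; if $g$ is not $C^\alpha$, mollify
it and pass to the limit. By Lemma~\ref{lem:taylor}, \eqref{eq:norms}, and
\eqref{eq:interp},
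\[
 \|\cI_K\Phi(w^j)-g(w^j)\|_{L^2}
 \le Ch^\alpha+CK^{-\alpha}N^{\alpha(1+d/2)}\le C\eps .
\]

Put $E_j=\|w^j-v^j\|_{L^2}$. Since $g$ is Lipschitz,
$\|\cI_K\Phi(w^j)-g(v^j)\|_{L^2}\le C(\eps+E_j)$. Subtract the two recursions and
apply Lemma~\ref{lem:convex} with $f=0$ to get
\[
 E_{j+1}^2+\eps^2\le(1+C\tau)(E_j^2+\eps^2).
\]
By \eqref{eq:interp}, $E_0\le\|\cI_Ku-\cI_Nu\|_{L^2}\le C\eps$. As $J\tau=T$, it
follows that $E_J\le C\eps$. The accuracy condition then gives
$\|w^J-\cS(u)\|_{L^2}\le C\eps$.

The recursion for $w^J$ is a ReLU program with cutoff $K$, applied to $\cI_Ku$.
It has length at most $CJ\log(2Z/h)$, width at most $C(Z/h)^{d_*}$, and weights
bounded by $C$. Lemma~\ref{lem:fno} gives an FNO of the stated size. For large
$r$ these sizes are at most those in \eqref{eq:sigma2}, and
$\dist(\Psi,\cS)\le V$ implies $\dist(\Psi,0)\le2V$.
\end{proof}

\subsection{Proof of Learning Bound}\label{ssec:learnproof2}
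\begin{proof}[Proof of Theorem~\ref{thm:learn2}]
By Lemma~\ref{lem:net} and \eqref{eq:sigma2}, the class
$\Sigma^{\rm smooth}(\eps)$ has an $\eps$-net with
\[
 \log|\Sigma_0|
 \le C\eps^{-2-\rho+\frac{2d+d^2}{2a}}(\log\eps^{-1})^{3+\frac{2d_*}\alpha}
 \le C\eps^{-2-\rho}.
\]
By Theorem~\ref{thm:approx2} and Proposition~\ref{prop:risk}, with probability at
least $1-1/M$ all the risks are at most
$C\eps^2+C(\eps^{-2-\rho}+\log M)/M$. For $M\asymp\eps^{-5-\rho}$ this is
$O(\eps^2)=O(M^{-2/(5+\rho)})$.
\end{proof}

\end{document}
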